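# SHARP RATES FOR SIEVE EXTREMUM ESTIMATES WITH β-MIXING DATA

Claude

*Autonomous unpublished manuscript*

We determine the worst-case convergence rate of sieve extremum estimates for stationary data with β-mixing coefficients of order $j^{-\zeta}$, for every $\zeta>0$. The criterion satisfies a variance condition, has a local $L_\gamma$ envelope of order $\delta^s$ ($\gamma>2$, $0\le s\le1$), and has $L_r$ bracketing entropy of order $w^{-\alpha}$ ($2\le r\le\gamma$, $0<\alpha<2$). The rate is $n^{-1/(2+\alpha+\tau)}$ with an explicit $\tau\ge0$, up to a logarithmic gap on two boundary sets of exponents. It is minimax if $s\ge2/\gamma$. Otherwise a clipped estimate is minimax, and can be strictly faster. A counterexample shows that the i.i.d. rate asserted by Chen and Shen (1998) does not follow from their conditions. Under standard curvature and design conditions, we restore that rate for Lipschitz criteria on spline, wavelet, and Fourier sieves when $\zeta>\gamma/(\gamma-2)$. This threshold cannot be lowered.

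KEYWORDS: Sieve extremum estimates, β-mixing, bracketing entropy, minimax rates, clipped criteria.

## 1. INTRODUCTION

THE ACCURACY OF A SIEVE ESTIMATE (Grenander (1981)) depends on how well the sieve approximates the true parameter and on how much the empirical criterion fluctuates over the sieve. For independent data, Shen and Wong (1994) and Birgé and Massart (1998) bound the fluctuation by metric entropy. Theorem 1 of Chen and Shen (1998) asserts that the same rate holds for β-mixing data. It assumes a variance condition, a local envelope of order $\delta^s$ with $\gamma>4$ moments, and mixing coefficients of order $j^{-(\gamma-2)}$.

Several later papers treat more dependence or sharpen particular cases. Deb and Mukherjee (2024) prove bracketing inequalities for bounded classes at any polynomial mixing rate, and add ρ-mixing in order to localize in $L_2$. Pouzo (2024) gives maximal inequalities for general mixing rates. Brock and Nagler (2026) obtain fast rates for bounded losses, also with the help of ρ-mixing. Ziemann, Tu, Pappas, and Matni (2024) treat the square loss on classes that satisfy a norm comparison. Brown (2024) allows nonstationary data, and attains optimal rates up to logarithms under exponential mixing. Chen and Christensen (2015) study series least squares with restrictions on the number of terms. For independent data, Kuchibhotla and Patra (2022) show how moments, envelopes, and entropy interact in least squares. To our knowledge, none of this work identifies the rate that β-mixing alone guarantees for a general criterion.

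In this paper we identify that rate. Theorem 1 is an upper bound for arbitrary mixing rates and entropies. Theorem 2 evaluates it for polynomial mixing and entropy exponent $\alpha<2$, with any $\zeta>0$ and $\gamma>2$. Theorem 3 gives lower bounds, under a size condition on the entropy bound that always holds for entropy $w^{-\alpha}$. They match up to constants, except on two boundary sets of exponents where a logarithm remains. Theorems 2–4 together also give the minimax rate over all estimates and show exactly when the extremum estimate misses it by a power of $n$.

The answer differs from the one in Chen and Shen (1998), whose Theorem 1 is false as stated; Proposition 2 is a counterexample with a bounded criterion. Their Lemma 1 needs a bound on the variance of partial sums, but the proof of their Theorem 3 supplies only the variance of one observation. The two differ when the criterion is concentrated on a rare event, because β-mixing lets rare events persist for a long time. With $L_2$ brackets and $s<1$, this always costs a power of $n$ in the worst case. Brackets in a stronger norm limit how much complexity a rare event can carry, and can remove the cost. In this way Proposition 1 recovers the i.i.d. rate for Lipschitz criteria on the usual linear sieves, under weaker mixing and moment conditions than theirs and with no restriction on the sieve dimension.

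Our upper bound uses Ossiander's (1987) chaining with truncation. The level-dependent blocks and the quantile weighting of variances come from Doukhan, Massart, and Rio (1995). Long stays in rare states are a familiar source of counterexamples; see Doukhan, Massart, and Rio (1994). The clipped estimate follows the min–max idea of Audibert and Catoni (2011) and Baraud, Birgé, and Sart (2017). What is new is the exact rate, its optimality, and the counterexample.

Section 2 gives definitions and two examples. Section 3 presents the rates, and Section 4 their optimality. Section 5 returns to the examples, and Section 6 summarizes. The proofs are in the Appendices.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. *Sieves, Brackets, and Mixing*

Let $\{Y_t\}$ be stationary with values in a Polish space. Put $L_n(\theta)=n^{-1}\sum_{t=1}^n l(\theta,Y_t)$, and let $\theta_0$ maximize $EL_n$ over $\Theta$. Write $f_\theta=l(\theta,\cdot)-l(\theta_0,\cdot)$ and $K(\theta_0,\theta)=-Ef_\theta(Y_1)$. Let $d$ be a pseudo-metric with
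$$c_1d^2(\theta_0,\theta)\le K(\theta_0,\theta)\le c_2d^2(\theta_0,\theta).$$
The sieve $\Theta_n$ contains an approximation $\pi_n\theta_0$ of $\theta_0$. We assume that $d(\theta_0,\cdot)\le1$ on $\Theta_n$; see Remark 1(b). A *sieve extremum estimate* is any $\hat\theta_n\in\Theta_n$ with
$$L_n(\hat\theta_n)\ge\sup_{\Theta_n}L_n-C_0\varepsilon_n^2,\qquad \varepsilon_n=\max\{\delta_n,d(\theta_0,\pi_n\theta_0)\},\tag{2.1}$$
where $\delta_n$ is specified in each theorem. The estimate is *exact* if $C_0=0$.

The local class is $\mathcal F_n(\delta)=\{f_\theta:\theta\in\Theta_n,\ d(\theta_0,\theta)\le\delta\}$. Let $H_r(w,\mathcal F)$ be the logarithm of the least number of pointwise brackets of $L_r$ size at most $w$ that cover $\mathcal F$. Put $\mu_n(g)=n^{-1}\sum_{t\le n}[g(Y_t)-Eg(Y_t)]$, and let $Q_g$ be the nonincreasing rearrangement of $|g(Y_1)|$ on $(0,1)$. Probabilities and expectations are outer where necessary, and $1/\infty=0$. Constants implicit in $\lesssim$ and $\asymp$ depend only on the constants and exponents in the assumptions.

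The β-mixing coefficient at lag $j$ is $E\sup_B|P(B\mid Y_t,t\le0)-P(B)|$, where $B$ ranges over $\sigma(Y_t,t\ge j)$. We write $\beta(j)$ for a nonincreasing upper bound on it, with $\beta(0)=1$ and $\beta(j)\to0$. Define
$$m(u)=\min\{j\ge1:\beta(j)\le u\},\qquad 0<u\le1 .$$
An event of probability $u$ can persist for about $m(u)$ periods.

### 2.2. *Examples*

EXAMPLE 1 (Lipschitz Criteria on Linear Sieves): Let $\theta$ be a function of a component $X_t$ of $Y_t$, which may include lagged responses. Suppose that
$$|l(\theta,y)-l(\theta',y)|\le U(y)\,|\theta(x)-\theta'(x)|\quad\text{for }\theta,\theta'\in\Theta_n\cup\{\theta_0\}.\tag{2.2}$$
Quantile, Huber, and logistic regression satisfy (2.2) with constant $U$. Least squares with error $e$ satisfies it with $U=|e|+\text{const.}$ when $\theta_0$ and the sieve are uniformly bounded.

EXAMPLE 2 (Rare Persistent Shocks): Take $p\in(0,1]$, an integer $q\ge1$, and a law $\nu$ that does not charge $0$. Let $\xi_t$ be i.i.d., drawn from $\nu$ with probability $p/q$ and equal to $0$ otherwise. Call a nonzero $\xi_t$ a *shock*. The *$(p,q,\nu)$ holding process* equals, at time $t$, the latest shock in $(t-q,t]$, and equals $0$ if there is none.

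Fix $s\in(0,1)$ and $\zeta>2$, and let $\Theta_n=\Theta=\{0\}\cup\{2^{-i}:i\ge1\}$. For $\theta\neq0$, let $Y^\theta$ be independent holding processes with
$$p_\theta=\theta^{2-2s},\qquad q_\theta=\lceil p_\theta^{-1/\zeta}\rceil,\qquad \nu\text{ uniform on }\{-1,1\}.$$
Put $Y_t=(Y_t^\theta)_\theta$, which base-4 digits encode as one real number. Let $l(0,y)=0$ and $l(\theta,y)=\theta^sy^\theta-\theta^2$. Then $\theta_0=0$ and $K(0,\theta)=\theta^2$, and we take $d(\theta,\theta')=|\theta-\theta'|$. Neither the process nor the criterion depends on $n$.

## 3. RATE OF CONVERGENCE

Fix $2\le r\le\gamma\le\infty$ with $\gamma>2$. The following are required for each $\delta\in(0,1]$.

*Condition A*

A.1. *$\{Y_t\}$ is stationary, with β-mixing coefficients at most $\beta(j)$.*

A.2. *$\operatorname{var}f(Y_1)\le C_1\delta^2$ for all $f\in\mathcal F_n(\delta)$.*

A.3. *The numbers $w_j=w_{n,j}(\delta)>0$ satisfy $H_r(w_j,\mathcal F_n(\delta))\le2^{j-1}$ for $j\ge0$.*

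A.4. *$\mathcal F_n(\delta)$ has a measurable envelope $F$ with $\|F\|_\gamma\le M=M_n(\delta)$.*

We allow $M=\infty$, in which case A.4 is void. For $2^j\le n$ define
$$u_j=\min\{u\in(0,1]:2^jm(u)\le nu\},\qquad a_j=\min\{w_ju_j^{-1/r},\,Mu_j^{-1/\gamma}\},$$
$$\sigma_j^2=\sup_Q\int_{u_j}^1m(u)Q^2(u)\,du .$$
The minimum defining $u_j$ exists because $m$ is right-continuous. The supremum is over nonincreasing $Q\ge0$ on $(0,1)$ with $\|Q\|_2\le\delta$, $\|Q\|_r\le w_j$, and $\|Q\|_\gamma\le M$. Finally put
$$\Psi_n(\delta)=\min_{0\le J\le\log_2n}\Big\{w_J+\sum_{j<J}\big[a_ju_j+(2^j/n)^{1/2}\sigma_j\big]\Big\}.\tag{3.1}$$

THEOREM 1—General Rate: *Suppose Condition A holds, and that for some $\kappa>0$ and $\delta_n\in(0,1]$,*
$$\Psi_n(\delta)\lesssim\delta^2(\delta_n/\delta)^\kappa\quad\text{for all }\delta\in[\delta_n,1].\tag{3.2}$$
*Then $P(d(\theta_0,\hat\theta_n)\ge x\varepsilon_n)\lesssim x^{-\kappa}$ for all $x\ge1$ and all $n$.*

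REMARK 1: (a) The mixing coefficients need not be summable. For i.i.d. data, $m\equiv1$ and $\sigma_j\le\min(\delta,w_j)$, so the terms in $\sigma_j$ form the usual entropy integral.

(b) If $d(\theta_0,\cdot)$ is not bounded by one on $\Theta_n$, the proof still bounds the probability that $x\varepsilon_n\le d(\theta_0,\hat\theta_n)\le1$. The rate then holds for every consistent $\hat\theta_n$.

We now specialize to powers.

*Condition B*

B.1. *A.1 holds with coefficients at most $\beta_0j^{-\zeta}$, for some $\zeta>0$.*

B.2. *A.2 holds.*

B.3. *For some $\alpha\in(0,2)$ and all $w>0$,*
$$H_r(w,\mathcal F_n(\delta))\le C_2D_n(\delta)(\delta/w)^\alpha,$$
*where $D_n\ge1$ is nonincreasing and $\delta^\alpha D_n(\delta)$ is nondecreasing.*

B.4. *A.4 holds with $M=C_3\delta^s$, for some $s\in[0,1]$.*

When $r=2$ and $s\ge2/\gamma$, we require B.3 only for $w\le\delta$. The main cases are $D_n(\delta)=\delta^{-\alpha}$, which is entropy $w^{-\alpha}$, and $D_n=k_n$, for a sieve of dimension $k_n$. The usual i.i.d. rate solves $D_n(\delta)=n\delta^2$. Define
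$$b=\frac1\zeta-\alpha\Big(\frac12-\frac1r\Big),\qquad \tau_1=\frac{(1-s)b}{1/2-1/\gamma},\qquad \tau_2=\frac{(2-s)b-(1-\alpha/2)(s-2/\gamma)}{1-1/\gamma},$$
$$\tau=\begin{cases}\max\{0,\tau_1,\tau_2\}&\text{if }s\ge2/\gamma,\\ \max\{0,\tau_2\}&\text{if }s<2/\gamma.\end{cases}\tag{3.3}$$
Call the exponents *critical* if $s<1$ and $b=0$, or if $s>2/\gamma$ and $b=(2-\alpha)(1/2-1/\gamma)$.

THEOREM 2—Explicit Rate: *Suppose Condition B holds with exponents that are not critical, and let $\delta_n\in(0,1]$ satisfy*
$$D_n(\delta_n)\le n\delta_n^{2+\tau}.\tag{3.4}$$
*Then $d(\theta_0,\hat\theta_n)=O_p(\max\{\delta_n,d(\theta_0,\pi_n\theta_0)\})$. For critical exponents the same holds with $D_n\log^2n$ in place of $D_n$ in (3.4). If $\alpha(1-1/r)>1+1/\zeta$, then B.4 may be dropped and the conclusion holds with $\tau=0$.*

REMARK 2: (a) For entropy $w^{-\alpha}$, (3.4) gives $\delta_n=n^{-1/(2+\alpha+\tau)}$. For $D_n=k_n$ it gives $\delta_n=(k_n/n)^{1/(2+\tau)}$.

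(b) Chen and Shen (1998) use $r=2$, so that $b=1/\zeta$. Then $\tau>0$ whenever $s<1$. For $s=1$, we have $\tau=0$ exactly when $\zeta\ge2\gamma/[(2-\alpha)(\gamma-2)]$.

(c) Suppose $H_2(w,\mathcal F_n(\delta))\lesssim k_n\log(e\delta/w)$ for $w\le\delta$, with $s\ge2/\gamma$ and $\zeta>\gamma/(\gamma-2)$. Taking $\alpha$ small gives
$$\tau=\frac{2\gamma(1-s)}{(\gamma-2)\zeta}.$$

(d) For $r>2$ and $2/\gamma\le s<1$, we have $\tau=0$ exactly when $\zeta\ge2r/[\alpha(r-2)]$.

(e) Set $1/\zeta=0$ in the inequality $\tau_2\le0$. It becomes $\gamma\ge2/s$ for $r=2$, and $\gamma\ge[2+\alpha(1-s)]/[s+\alpha(1-s)]$ for $r=\gamma$. These are the sufficient conditions of Kuchibhotla and Patra (2022) for least squares with i.i.d. data.

## 4. OPTIMALITY

A *model* consists of a space $\Theta_n=\Theta$, a criterion $l$, and a collection of laws for $\{Y_t\}$, each with its own $\theta_0\in\Theta$. It may depend on $n$, and it has no approximation error. Put
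$$\tau^*=\tau\ \text{ if }s\ge2/\gamma,\qquad \tau^*=2\max\{b,0\}\ \text{ if }s<2/\gamma .$$

THEOREM 3—Lower Bounds: *Fix exponents and functions $D_n$ as in Condition B. Unless $r=2$ and $s\ge2/\gamma$, assume also that $D_n(\delta)\ge\delta^{-\alpha(1-s)}$. The models below satisfy Condition B with $\beta_0=1$ and with constants that depend only on the exponents.*

(i) *If $\delta_n\le1/3$ solves $D_n(\delta)=n\delta^{2+\tau}$, there is a model in which, under one of its laws, the exact extremum estimate has $d(\theta_0,\hat\theta_n)\ge\delta_n$ with probability at least $1/264$.*

(ii) *If $\delta_n^*\le1/3$ solves $D_n(\delta)=n\delta^{2+\tau^*}$, there is a model in which every $\Theta$-valued estimate has error at least $\delta_n^*$ with probability at least $1/2$, under one of its laws.*

The extra assumption holds for $D_n(\delta)=\delta^{-\alpha}$. It keeps the entropy bound from forcing an envelope smaller than $\delta^s$.

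To attain the bound in (ii) when $s<2/\gamma$, let $[v]_\Lambda=\max\{-\Lambda,\min\{v,\Lambda\}\}$ and
$$T_n(\theta,\theta')=n^{-1}\sum_{t=1}^n\big[l(\theta',Y_t)-l(\theta,Y_t)\big]_\Lambda .$$
The *clipped estimate* $\tilde\theta_n$ minimizes $\sup_{\theta'\in\Theta_n}T_n(\theta,\theta')$ over $\theta\in\Theta_n$, to within $C_0\varepsilon_n^2$.

THEOREM 4—Clipped Estimate: *Suppose B.1–B.3 hold; no envelope is needed. Let $\Lambda$ be a constant exceeding a threshold that depends only on $c_1,c_2,C_1$. Let $\delta_n\in(0,1]$ satisfy $D_n(\delta_n)\le n\delta_n^{2+2\max\{b,0\}}$, with $D_n\log^2n$ in place of $D_n$ if $b=0$. Then $d(\theta_0,\tilde\theta_n)=O_p(\varepsilon_n)$.*

REMARK 3: (a) Under the assumptions of Theorem 3, and for noncritical exponents, $\tau$ is the exact worst-case exponent of the extremum estimate and $\tau^*$ is the minimax exponent. They differ exactly when $s<2/\gamma$ and $\tau_2>0$. Indeed, $\tau_2-2b=(2/\gamma-s)(1+b-\alpha/2)/(1-1/\gamma)$.

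(b) These are worst-case statements. Martingale structure or ρ-mixing can give faster rates in particular models.

## 5. APPLICATIONS

EXAMPLE 1 CONTINUED: Let $\|\cdot\|$ be the $L_2$ norm under the law of $X_t$.

PROPOSITION 1: *Suppose that (2.2) and B.1 hold, together with the following.*

(5.1) *$E[U^2\mid X]\lesssim1$, and $\|U\|_\gamma\lesssim1$ for some $\gamma\in(2,\infty]$.*

(5.2) *$K(\theta_0,\theta)\asymp\|\theta-\theta_0\|^2\lesssim1$ on $\Theta_n$.*

(5.3) *There is a linear map $\mathcal T_n$ from the span of $\Theta_n$ to $\mathbb R^{k_n}$ with $|\mathcal T_ng|_2\lesssim\|g\|$ and $\sup_x|g(x)|\lesssim k_n^{1/2}|\mathcal T_ng|_\infty$.*

(i) *If $1/\zeta<1-2/\gamma$, then for every sequence $k_n$,*
$$\|\hat\theta_n-\theta_0\|=O_p\big((k_n/n)^{1/2}+\|\pi_n\theta_0-\theta_0\|\big).$$

(ii) *If $1/\zeta>1-2/\gamma$, then no estimate attains this rate uniformly under these assumptions, even with $k_n=1$ and no approximation error.*

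REMARK 4: Condition (5.3) is of the kind used by Birgé and Massart (1998). Suppose $X_t$ has a density bounded away from zero on a cube. For B-splines with quasi-uniform knots and for compactly supported wavelets, take $\mathcal T_n$ to be the normalized coefficient map in the B-spline or scaling-function basis. For trigonometric polynomials, take normalized values on a sufficiently fine regular grid. For quantile regression, part (i) needs only $\zeta>1$. By comparison, Chen and Shen (1998) assume $\gamma>4$ and $\zeta=\gamma-2$.

EXAMPLE 2 CONTINUED: Condition A.3 of Chen and Shen (1998) is printed with a supremum. We read it, as their applications do, as defining the smallest radius that satisfies their entropy inequality.

PROPOSITION 2: *Example 2 satisfies Conditions A.1–A.4 of Chen and Shen (1998), with $\gamma=\zeta+2$, $\delta_n=O(n^{-1/2})$, and no approximation error. Nevertheless, for some $c>0$, the exact extremum estimate satisfies*
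$$\liminf_{n\to\infty}P\Big(\hat\theta_n\ge c\,n^{-1/(2+2(1-s)/\zeta)}\Big)\ge\frac1{16}.$$

Theorem 2, with $(r,\gamma,\alpha)=(2,\infty,1)$ and constant $D_n$, gives the matching upper bound.

## 6. SUMMARY

Under polynomial β-mixing and Condition B, the rate of a sieve extremum estimate solves $D_n(\delta)=n\delta^{2+\tau}$, with $\tau$ given by (3.3). Under the size condition of Theorem 3 this cannot be improved, and the minimax rate replaces $\tau$ by $\tau^*$. The i.i.d. rate survives when the brackets control the criterion on rare events, as they do for Lipschitz criteria on the usual linear sieves. We have not determined whether the logarithm at critical exponents is necessary.

## APPENDIX A: PROOFS OF THEOREMS

We use three standard results.

*Coupling* (Berbee (1979); Viennet (1997, Proposition 5.1)). Cut the sample into consecutive blocks of length $q$, the last possibly shorter. There are copies of the blocks, each with the law of the original and differing from it with probability at most $\beta(q)$, such that the odd copies are independent and so are the even copies.

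*Covariance* (Rio (1993)). We have $|\operatorname{cov}(g(Y_0),g(Y_j))|\le2\int_0^{\beta(j)}Q_g^2$.

*Bernstein's maximal inequality* (van der Vaart and Wellner (1996, Section 2.2.2)). Consider $N$ sums of independent centered terms bounded by $B$, each sum having variance at most $V$. Their expected maximal absolute value is $\lesssim(V\log2N)^{1/2}+B\log2N$.

LEMMA 1: *Assume A.1, and let $2^j\le n$. If $\mathcal G$ has at most $\exp(2^{j+1})$ members, each bounded in absolute value by $a$, then*
$$E\max_{\mathcal G}|\mu_n(g)|\lesssim au_j+(2^j/n)^{1/2}\max_{\mathcal G}\Big(\int_{u_j}^1mQ_g^2\Big)^{1/2}.$$

PROOF: Take $q=m(u_j)$, so that $\beta(q)\le u_j$ and $q2^j/n\le u_j$. Replacing the blocks by their copies changes the expected maximum by at most $2au_j$. By the covariance inequality, a block sum of length $\ell\le q$ has variance at most
$$4\ell\sum_{i<q}\int_0^{\beta(i)}Q_g^2=4\ell\int_0^1\min(q,m)\,Q_g^2\le4\ell\Big(qa^2u_j+\int_{u_j}^1mQ_g^2\Big).$$
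Centered block sums are bounded by $2aq$. Apply Bernstein's inequality to the odd and even blocks separately. The two terms that involve $q$ are $(2^jqa^2u_j/n)^{1/2}$ and $aq2^j/n$, and each is at most $au_j$. *Q.E.D.*

LEMMA 2: *Assume A.1. Let $\mathcal F$ satisfy $\sup_{\mathcal F}\|f\|_2\lesssim\delta$ and the bounds in A.3 and A.4. Then $E\sup_{f\in\mathcal F}|\mu_n(f-f_0)|\lesssim\Psi_n(\delta)$ for any $f_0\in\mathcal F$.*

PROOF: Fix $J$. At each level $j\le J$, assign every $f$ to one of the brackets in A.3. The assignments at levels $0,\dots,j$ partition $\mathcal F$ into at most $\exp(2^j)$ cells. Level $0$ has a single cell, since $e^{1/2}<2$.

Choose a representative in each cell, taking $f_0$ at level $0$, and let $f_j$ represent the level-$j$ cell of $f$. Let $\Delta_j$ be the pointwise minimum of $2F$ and the widths of the brackets assigned to $f$ at levels $0,\dots,j$. Then $\Delta_j$ depends only on the cell, decreases in $j$, and dominates both $|f-f_j|$ and $|f_{j+1}-f_j|$. Also $\|\Delta_j\|_r\le w_j$ and $\|\Delta_j\|_\gamma\le2M$.

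If $\|\Delta\|_p\le Au^{1/p}$, then $E\Delta1\{\Delta>A\}\le Au$, also for $p=\infty$. Hence
$$E\Delta_j1\{\Delta_j>2a_j\}\le2a_ju_j.\tag{a.1}$$
Let $\iota(y)$ be the first $j<J$ with $\Delta_j(y)>2a_j$, and let $\iota(y)=J$ if there is none. Then
$$f-f_0=\sum_{j<J}(f_{j+1}-f_j)1\{\iota>j\}+\sum_{j\le J}(f-f_j)1\{\iota=j\}.$$

As $f$ varies, the $j$th term of the first sum ranges over at most $\exp(2^{j+1})$ functions. Each is bounded by $2a_j$. Its $L_2$, $L_r$, and $L_\gamma$ norms are $\lesssim\delta$, $w_j$, and $M$ respectively. By Lemma 1, this term contributes $\lesssim a_ju_j+(2^j/n)^{1/2}\sigma_j$.

The $j$th term of the second sum is dominated by $\rho_j=\Delta_j1\{\iota=j\}$. Its centered sample mean is therefore at most $\mu_n(\rho_j)+2E\rho_j$ in absolute value. We have $E\rho_j\le2a_ju_j$ for $j<J$ by (a.1), and $E\rho_J\le w_J$.

The function $\rho_0$ does not depend on $f$, so $E\mu_n(\rho_0)=0$. For $j\ge1$ there are at most $\exp(2^j)$ functions $\rho_j$, and $0\le\rho_j\le2a_{j-1}$. Apply Lemma 1 at level $j-1$, using
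$$\frac{2^{j-1}}n\int_{u_{j-1}}^1mQ_{\rho_j}^2\le\frac{2^{j-1}m(u_{j-1})}n\,E\rho_j^2\le2a_{j-1}u_{j-1}E\rho_j .$$
This gives $E\max|\mu_n(\rho_j)|\lesssim a_{j-1}u_{j-1}+\max E\rho_j$. Sum over $j$ and minimize over $J$. *Q.E.D.*

PROOF OF THEOREM 1: Write $\pi=\pi_n\theta_0$. On $\mathcal F_n(\delta)$ we have $Ef^2\le C_1\delta^2+c_2^2\delta^4\lesssim\delta^2$, so Lemma 2 applies.

Let $\delta\in\{1,1/2,1/4,\dots\}$ with $\delta\ge x\varepsilon_n$. If $\delta/2<d(\theta_0,\hat\theta_n)\le\delta$, then (2.1) gives
$$\mu_n(f_{\hat\theta_n}-f_\pi)\ge c_1\delta^2/4-(c_2+C_0)\varepsilon_n^2\ge c_1\delta^2/8,$$
once $x$ exceeds a constant. Both functions lie in $\mathcal F_n(\delta)$. By Markov's inequality, Lemma 2, and (3.2), this event has probability $\lesssim(\delta_n/\delta)^\kappa$. Summing over $\delta$ gives the bound $x^{-\kappa}$, up to a constant. For bounded $x$ the claim is trivial. *Q.E.D.*

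PROOF OF THEOREM 2: We verify (3.2). Take $\beta(j)=\min(1,\beta_0j^{-\zeta})$ with $\beta_0\ge1$. Then
$$m(u)\asymp u^{-1/\zeta},\qquad u_j\asymp(2^j/n)^{\zeta/(1+\zeta)}.$$
After multiplying $D_n$ and $\delta_n$ by constants, we may assume that $C_2=1/2$ and $D_n(\delta_n)\le n\delta_n^{2+\tau}/2$. If the new $\delta_n$ exceeds one, there is nothing to prove.

Fix $\delta\in[\delta_n,1]$, and put
$$D=D_n(\delta),\qquad z=D\delta^{-2-\tau}/n\le(\delta_n/\delta)^2/2,\qquad \lambda=z^\kappa,$$
where $\kappa>0$ is chosen in Step 4. Take $w_j=\delta(D/2^j)^{1/\alpha}$ and $J=\lfloor\log_2n\rfloor$. Then $2^J>D$, and $w_J\lesssim\delta(D/n)^{1/2}\le\delta^2z^{1/2}$.

*Step 1: Notation.* Define $p_1$ and $p_2$ by $p_1^{1/2-1/\gamma}=\delta^{1-s}$ and $p_2^{1-1/\gamma}=\delta^{2-s}$. Put
$$v(u)=\min\{1,(u/p_1)^{1/2-1/\gamma}\},\qquad R(u)=v(u)^{2-\alpha}u^{-b},$$
$$h(u)=\min\{\delta u^{-1/2},\delta^su^{-1/\gamma}\}=\delta v(u)u^{-1/2}.$$
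If $s\ge2/\gamma$, then $\delta^2\le p_2\le p_1$. If $s<2/\gamma$, then $p_1\le p_2\le\delta^2$. Substitution gives
$$(p_2/p_1)^{1/2-1/\gamma}=\delta p_2^{-1/2},\qquad \delta^{-\tau_2}=(\delta p_2^{-1/2})^{2-\alpha}p_2^{-b}.\tag{a.2}$$
Thus $R(1)=1$, $R(p_1)=\delta^{-\tau_1}$, and $R(p_2)\le\delta^{-\tau_2}$, with equality if $s\ge2/\gamma$.

The function $R$ is a power of $u$ on each side of $p_1$. It follows that $R\le\delta^{-\tau}$ on $[p_2,1]$. The powers are $-b$ above $p_1$ and $(2-\alpha)(1/2-1/\gamma)-b$ below it. For noncritical exponents, each power that occurs on a nondegenerate piece of $[p_2,1]$ is nonzero.

*Step 2: The terms in $\sigma_j$.* Every $Q$ in the definition of $\sigma_j$ satisfies $Q(u)\lesssim\min\{w_ju^{-1/r},h(u)\}$. Split the integral at the points $u\in\{1,1/2,1/4,\dots\}$, use subadditivity of the square root, and exchange the sums. This gives
$$\sum_{j<J}(2^j/n)^{1/2}\sigma_j\lesssim\sum_uG(u),\qquad G(u)=\Big(\frac{u^{1-1/\zeta}}n\Big)^{1/2}\sum_{j<J:\,u_j\le u}2^{j/2}\min\{w_ju^{-1/r},h(u)\}.$$
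Since $u_j\le u$ implies $2^j\lesssim nu^{1+1/\zeta}$, we have
$$G(u)\lesssim uh(u)\le\delta^su^{1-1/\gamma}.\tag{a.3}$$
For a second bound, put $k=D[\delta/(h(u)u^{1/r})]^\alpha=Dv(u)^{-\alpha}u^{\alpha(1/2-1/r)}$. The minimum in $G(u)$ equals $h(u)\min\{1,(k/2^j)^{1/\alpha}\}$. As $\alpha<2$, the inner sum is $\lesssim h(u)k^{1/2}$. Therefore
$$G(u)\lesssim\delta(D/n)^{1/2}R(u)^{1/2}=\delta^2z^{1/2}\big(\delta^\tau R(u)\big)^{1/2}.\tag{a.4}$$

We sum over three ranges of $u$.

- On $[p_2,1]$, the bounds (a.4) form at most two geometric series, with total $\lesssim\delta^2z^{1/2}$.
- On $[\lambda p_2,p_2)$, we have $R(u)\le R(p_2)\lambda^{-|b|}$, so the total is $\lesssim\delta^2z^{1/2}\lambda^{-|b|/2}\log(2/\lambda)$.
- Below $\lambda p_2$, (a.3) gives a total $\lesssim\delta^2\lambda^{1-1/\gamma}$.

*Step 3: The terms $a_ju_j$.* For $u_j\le\lambda p_2$, use $a_ju_j\lesssim\delta^su_j^{1-1/\gamma}$. These terms sum to $\lesssim\delta^2\lambda^{1-1/\gamma}$. For the others, use
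$$a_ju_j\le w_ju_j^{1-1/r}\asymp\delta(D/n)^{1/\alpha}u_j^\chi,\qquad \chi=1-\frac1r-\frac{1+1/\zeta}\alpha=-\frac{1+b-\alpha/2}\alpha .$$
By (a.2),
$$p_2^{\alpha\chi}=\delta^{\alpha-2-\tau_2}.\tag{a.5}$$
If $\chi<0$, these terms sum to
$$\lesssim\delta(D/n)^{1/\alpha}(\lambda p_2)^\chi\le\delta^2z^{1/\alpha}\lambda^\chi.$$
If $\chi\ge0$, then $D/n\le z\delta^2$ and $\alpha<2$ show that they sum to
$$\lesssim\delta^{1+2/\alpha}z^{1/\alpha}\log\frac2{\lambda p_2}\lesssim\delta^2z^{1/2}\log(2/\lambda).$$

*Step 4: Conclusion.* Choose $\kappa\le\zeta/(1+\zeta)$ with $\kappa(1+|b|+|\chi|)\le1/4$. All the bounds above are then $\lesssim\delta^2z^{\kappa/2}\le\delta^2(\delta_n/\delta)^\kappa$. This is (3.2), and Theorem 1 applies.

For critical exponents, only the sum over $[p_2,1]$ changes. It has $\lesssim\log n$ terms, because $\delta\ge n^{-1/2}$, and so it is $\lesssim\delta^2(z\log^2n)^{1/2}$. The modified (3.4) gives $z\log^2n\lesssim(\delta_n/\delta)^2$, and (3.2) follows again.

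Suppose next that $r=2$, $s\ge2/\gamma$, and B.3 is known only for $w\le\delta$. For $2^j<D$, take $w_j=2M$ instead. Step 2 is unchanged, since the minimum there already equals $h(u)$ for such $j$. By (a.2) with $b=1/\zeta$,
$$D/n\le z\delta^{2+\tau_2}=z\,v(p_2)^\alpha p_2^{1+1/\zeta}\le zp_2^{1+1/\zeta}.$$
So these levels have $u_j\lesssim\lambda p_2$, and the first bound in Step 3 covers them.

Finally, $\alpha(1-1/r)>1+1/\zeta$ means that $\chi>0$, which implies $b<0$. Take $M=\infty$, $v\equiv1$, and $\tau=0$. The bounds (a.4) sum over all $u$ to $\lesssim\delta(D/n)^{1/2}$. The terms $w_ju_j^{1-1/r}$ sum over all $j$ to $\lesssim\delta(D/n)^{1/\alpha}$. Hence (3.2) holds with $\kappa=1$. *Q.E.D.*

LEMMA 3: *Let $Y$ be the $(p,q,\nu)$ holding process.*

(i) *$p/2\le P(Y_t\ne0)\le p$, and given $Y_t\neq0$ the law of $Y_t$ is $\nu$.*

(ii) *Its β-mixing coefficient at lag $j\ge1$ is at most $2p1\{j<q\}$. For a vector of independent holding processes, the sum of these bounds applies.*

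(iii) *If $|g(y)|\le1\{y\ne0\}$, then $\operatorname{var}\sum_{t\le n}g(Y_t)\le2nqp$.*

PROOF: Part (i) follows from $P(Y_t\ne0)=1-(1-p/q)^q$.

For (ii), let $Y'$ be built from $\xi_1,\xi_2,\dots$ alone, so that it is independent of the past. The sequences $Y$ and $Y'$ agree from time $j$ on, unless there is a shock in $(j-q,0]$. Call this event $E_j$; its probability is at most $p1\{j<q\}$. For every $B\in\sigma(Y_t,t\ge j)$,
$$|P(B\mid\text{past})-P(B)|\le P(E_j\mid\text{past})+P(E_j).$$
Take expectations. For a vector, use the union of the events $E_j$.

For (iii), the covariances are at most $p$ and vanish from lag $q$ on. *Q.E.D.*

In particular, the holding process with $p=u/2$ and $q=m(u)$ satisfies A.1, because $\beta(j)>u$ for $1\le j<m(u)$. Lemmas 4 and 5 use this process, and they hold for any $\beta$.

LEMMA 4: *Let $\delta\le1/3$, $k\ge1$, $u\in(0,1]$, and $h>0$ satisfy*
$$\delta^2/u\le h\le\delta u^{-1/2},\qquad h^2u\,m(u)\,k\ge n\delta^4.\tag{a.6}$$
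*There is a model satisfying A.1 with the following properties. We have $K=d^2$ and $\log|\Theta|\le36k$. Distinct points are at distance between $\delta$ and $1$. Moreover $|f_\theta(y)|\le64h1\{y\ne0\}$ and $P(Y_t\ne0)\le u$. Every estimate misses $\theta_0$ with probability at least $1/2$ under one of the laws.*

PROOF: Let $N=\lceil50k\rceil$. By the Varshamov–Gilbert bound (Tsybakov (2009, Lemma 2.9)), there is $\Theta\subset\{-1,1\}^N$ with $\log|\Theta|\ge(N/8)\log2\ge4k$, whose pairwise Hamming distances $\mathrm{Ham}$ are at least $N/8$.

Let a shock be a pair $(I,\epsilon)$. Here $I$ is uniform on $\{1,\dots,N\}$, and $\epsilon=\pm1$ has $E[\epsilon\mid I]=\eta\theta_{0,I}$, where $\eta=\delta^2/(2hu)\le1/2$. Put $a=8u/P(Y_t\ne0)$, which lies in $[16,32]$. Define $l(\theta,0)=0$ and $l(\theta,(I,\epsilon))=ah\theta_I\epsilon$. Then
$$K(\theta_0,\theta)=8\delta^2\,\mathrm{Ham}(\theta_0,\theta)/N,$$
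and $d=K^{1/2}$ is a metric with the stated properties.

The sample is a function of $n+q-1$ of the $\xi_t$. Any two shock laws have Kullback–Leibler divergence at most $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$. So any two sample laws have divergence at most
$$4(n+q)\frac pq\eta^2\le\frac{n\delta^4}{2h^2u\,m(u)}+\frac12\le k .$$
By Fano's inequality, the largest error probability is at least $1-(k+\log2)/(4k)>1/2$. *Q.E.D.*

LEMMA 5: *Let $\delta\le1$, $k\ge1$, and $u\in(0,1]$ satisfy $k/2\le nu/m(u)\le k$. Let $r\le\gamma<\infty$, and put $w=\delta^2u^{1/r-1}$. There is a model satisfying A.1 in which $K=d^2$, all $\theta\ne\theta_0$ are at distance $\delta$ from $\theta_0$, and every $f_\theta$ has variance zero. The class of all $f_\theta$ has an envelope of $L_\gamma$ norm $\lesssim\delta^2u^{1/\gamma-1}$, and entropy $H_r(w')\lesssim k(w/w')^\alpha$ for all $w'>0$. With probability at least $1/264$, $\theta_0$ does not maximize $L_n$.*

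PROOF: Let the shocks be uniform on $(0,1]$, and put $N=\lceil264k\rceil$ and $h=16\delta^2/u$. Let $\Theta$ consist of a point $\theta_0$ and all subsets of $(0,1]$ with at most $N$ elements. Define
$$l(\theta_0,y)=0,\qquad l(\theta,y)=h1\{y\in\theta\}-\delta^2,\qquad d(\theta,\theta')=\delta1\{\theta\ne\theta'\}.$$
For $\theta\ne\theta_0$ we have $f_\theta=-\delta^2$ almost surely. The function $h1\{y\ne0\}+\delta^2$ is an envelope with the stated norm.

The single bracket $[-\delta^2,h1\{y\ne0\}]$ covers the class and has size at most $17w$. For $w'<17w$, cut $(0,1]$ into $NL$ equal intervals, where $L=\lceil(16w/w')^r\rceil$. Use the brackets $[-\delta^2,h1_B-\delta^2]$, with $B$ a union of $N$ intervals, and one more bracket for $f_{\theta_0}$. Each has size at most $w'$, and there are at most $1+(eL)^N$ of them. This proves the entropy bound.

Let $Z=\#\{t\le n:Y_t\ne0\}$. By Lemma 3, $EZ\ge np/2$ and
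$$\operatorname{var}Z/(EZ)^2\le8q/(np)\le32.$$
The Paley–Zygmund inequality gives $P(Z\ge np/4)\ge1/132$. The expected number of shocks in $(1-q,n]$ is at most $np/q+p\le k$. This number therefore exceeds $N$ with probability at most $1/264$.

So with probability at least $1/264$, we have $Z\ge np/4$ and the set $\theta$ of observed nonzero values belongs to $\Theta$. On this event,
$$L_n(\theta)=hZ/n-\delta^2\ge\delta^2>L_n(\theta_0).\qquad Q.E.D.$$

PROOF OF THEOREM 3: Take $\beta(j)=j^{-\zeta}$, so that $m(u)=\lceil u^{-1/\zeta}\rceil$. We use the notation of Step 1 above, with $D=D_n(\delta)$. In both models below, $\mathcal F_n(\delta')=\{0\}$ for $\delta'<\delta$. Since $\delta^\alpha D_n(\delta)$ is nondecreasing, it suffices to check the bounds in B.2–B.4 for the whole class at radius $\delta$.

(ii) Let $\delta=\delta_n^*$. Choose $u$ with $R(u)=\delta^{-\tau^*}$, taking it from $\{1,p_1,p_2\}$ if $s\ge2/\gamma$ and from $\{1,\delta^2\}$ otherwise. In either case $u\ge\max(\delta^2,p_2)$, so $uh(u)\ge\delta^2$. Put
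$$h=h(u),\qquad w=hu^{1/r},\qquad k=D(\delta/w)^\alpha.$$
We have $w\le\delta^s$, and $w\le\delta$ if $r=2$. The assumption on $D_n$ therefore gives $k\ge1$. Also
$$h^2u\,m(u)\,k\ge\delta^2DR(u)=n\delta^4,$$
so (a.6) holds.

In the model of Lemma 4, the variances are $\lesssim h^2u\le\delta^2$, and the envelope has $L_\gamma$ norm $\lesssim hu^{1/\gamma}\le\delta^s$. The entropy $H_r(w')$ is at most $36k$, and it vanishes for $w'\ge128w$. Hence it is $\lesssim k(w/w')^\alpha=D(\delta/w')^\alpha$. Condition B holds, and Lemma 4 gives the claim.

(i) If $s\ge2/\gamma$ or $\tau=0$, then $\tau=\tau^*$ and part (ii) applies. Otherwise $\gamma<\infty$ and $\tau=\tau_2$. Let $\delta=\delta_n$ and $u=p_2$, and put
$$w=\delta^2u^{1/r-1}\le\delta^s,\qquad k=D(\delta/w)^\alpha\ge1.$$
By (a.5) and $D=n\delta^{2+\tau_2}$, we have $k=nu^{1+1/\zeta}$. Hence $k/2\le nu/m(u)\le k$. The model of Lemma 5 has envelope norm $\lesssim\delta^s$ and entropy $\lesssim D(\delta/w')^\alpha$, so it satisfies Condition B. The claim follows from that lemma. *Q.E.D.*

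PROOF OF THEOREM 4: Put $\pi=\pi_n\theta_0$, $d_\theta=d(\theta_0,\theta)$, and $g_\theta=[f_\theta-f_\pi]_\Lambda$. Clipping changes the mean by at most
$$E(f_\theta-f_\pi)^2/\Lambda\le2(C_1+c_2^2)(d_\theta^2+d_\pi^2)/\Lambda .$$
For $\Lambda\ge4(C_1+c_2^2)/c_1$, it follows that
$$Eg_\theta\le-c_1d_\theta^2/2+(c_2+c_1/2)\varepsilon_n^2.\tag{a.7}$$

For $\delta\in[\varepsilon_n,1]$, the class $\{g_\theta:\theta\in\Theta_n,\ d_\theta\le\delta\}$ contains $0$, is bounded by $\Lambda$, and has $L_2$ radius $\lesssim\delta$. Clipping is monotone and 1-Lipschitz, so the class inherits the entropy bound B.3. Apply Lemma 2 and the proof of Theorem 2 with $(\gamma,s)=(\infty,0)$. For these values $\tau=2\max\{b,0\}$, and the exponents are critical only if $b=0$. We obtain
$$E\sup_{d_\theta\le\delta}|\mu_n(g_\theta)|\lesssim\delta^2(\delta_n/\delta)^\kappa .$$
Let $x\ge1$ with $x\varepsilon_n\le1$. Use Markov's inequality at the radii $\min(1,2^ix\varepsilon_n)$, $i\ge0$. With probability $1-O(x^{-\kappa})$,
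$$|\mu_n(g_\theta)|\le(c_1/4)\max(d_\theta,x\varepsilon_n)^2\quad\text{for all }\theta\in\Theta_n .$$
On this event, (a.7) gives $T_n(\pi,\theta)\le-c_1d_\theta^2/4+Cx^2\varepsilon_n^2$ for all $\theta\in\Theta_n$. Since $T_n$ is antisymmetric, the definition of $\tilde\theta_n$ yields
$$\frac{c_1}4d_{\tilde\theta_n}^2-Cx^2\varepsilon_n^2\le T_n(\tilde\theta_n,\pi)\le\sup_\theta T_n(\pi,\theta)+C_0\varepsilon_n^2\le(Cx^2+C_0)\varepsilon_n^2 .\qquad Q.E.D.$$

## APPENDIX B: PROOFS OF PROPOSITIONS

PROOF OF PROPOSITION 1: (i) Take $d$ to be a constant multiple of $\|\cdot\|$, with $d(\theta_0,\cdot)\le1$ on $\Theta_n$. We may assume $k=k_n\le n$. Condition B.2 follows from (2.2) and (5.1). Choose $\alpha<2$ with $\alpha(1-1/\gamma)>1+1/\zeta$, which is possible because $1/\zeta<1-2/\gamma$. By the last part of Theorem 2, it remains to verify B.3 with $r=\gamma$ and $D_n=k$.

Fix $\theta_1\in\Theta_n$ within distance $\delta$ of $\theta_0$. For every other such $\theta$, round the coordinates of $k^{1/2}\mathcal T_n(\theta-\theta_1)/w$ toward zero. The result is a point of $\mathbb Z^k$ with squared length at most $k\omega$, where $\omega=C(\delta/w)^2$. By (5.3), two parameters with the same rounding differ uniformly by at most $C'w$. By (2.2), each rounding thus corresponds to one bracket $f_\theta\pm C'wU$, of $L_\gamma$ size $\lesssim w$.

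For any $\lambda>0$, the number of possible roundings is at most
$$e^{\lambda k\omega}\Big(\sum_{i\in\mathbb Z}e^{-\lambda i^2}\Big)^k\le\exp\Big\{k\Big[\lambda\omega+\log\Big(1+\frac2{e^\lambda-1}\Big)\Big]\Big\}.$$
Take $\lambda=\log(e/\omega)$ if $\omega\le1$, and $\lambda=1/\omega$ otherwise. The exponent is at most $k\omega[2+\log(e/\omega)]$ in the first case and $k[1+\log(1+2\omega)]$ in the second. Both are $\lesssim k\omega^{\alpha/2}\asymp k(\delta/w)^\alpha$, which gives B.3.

(ii) Let $\theta\in[-1,1]$ be a constant function, and take $l(\theta,y)=-(y-\theta)^2/2$ and $U=|y|+1$. Compare two processes. The first is identically zero. The second is the holding process with
$$p=\tfrac14n^{-\zeta/(1+\zeta)},\qquad q=\lceil(2p)^{-1/\zeta}\rceil,$$
and all shocks equal to $p^{-1/\gamma}$. Both satisfy the assumptions with $\beta_0=1$ and $\|U\|_\gamma\le2$. Their values of $\theta_0=EY_t$ differ by at least $p^{1-1/\gamma}/2$.

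Under the second process, the sample is identically zero with probability at least $1-np/q-p\ge1/2$. So under one of the two processes, any estimate errs by at least $p^{1-1/\gamma}/4$ with probability at least $1/4$. This error is of larger order than $n^{-1/2}$ when $1/\zeta>1-2/\gamma$. *Q.E.D.*

PROOF OF PROPOSITION 2: We first check the four conditions of Chen and Shen (1998).

If $q_\theta>j$, then $p_\theta<j^{-\zeta}$. By Lemma 3(ii), the mixing coefficients are at most $2\sum_{p_\theta<j^{-\zeta}}p_\theta\lesssim j^{-\zeta}$. This is their A.1. Next, $\operatorname{var}f_\theta\le\theta^2$ and $|f_\theta|\le2\theta^s$. These give their A.2, and their A.4 with $U=2$.

For $w\le\delta$, all $f_\theta$ with $\theta\le w$ lie in the bracket $\pm\sum_{\theta\le w}|f_\theta|$, whose $L_2$ size is at most $8w$. At most $1+\log_2(\delta/w)$ other parameters have $\theta\le\delta$. Hence
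$$H_2(8w,\mathcal F_n(\delta))\le\log\big(2+\log_2(\delta/w)\big).$$
The entropy integral is therefore $O(\delta)$, and their A.3 holds with $\delta_n=O(n^{-1/2})$.

A maximizer exists because $|L_n(\theta)|\le2\theta^s$. Let $\theta_*$ be the largest element of $\Theta$ with
$$\theta_*^{2+2(1-s)/\zeta}\le2^{-10}/n,$$
and write $p,q$ for its parameters. Then $q\ge2^{10}n\theta_*^2$ and $np/q\asymp\theta_*^{-2s}\to\infty$.

By Lemma 3 and Chebyshev's inequality, two things hold with probability tending to one. The process $Y^{\theta_*}$ is nonzero on at least $np/4$ of the $n$ dates, and it has at most $4np/q$ shocks in $(1-q,n]$.

Given the shock times, $S=\sum_{t\le n}Y_t^{\theta_*}$ is a sum of independent signs, each weighted by the number of dates on which it is held. On the event just described, the Cauchy–Schwarz inequality shows that its conditional variance is at least $npq/64$. Its conditional fourth moment is at most three times the squared variance. By symmetry and the Paley–Zygmund inequality, $S\ge(npq)^{1/2}/16$ with conditional probability at least $3/32$. In that case
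$$L_n(\theta_*)\ge\theta_*(q/n)^{1/2}/16-\theta_*^2\ge\theta_*^2 .$$

On the other hand, Lemma 3(iii) gives, for every $\theta>0$,
$$E\max\{L_n(\theta),0\}\le\theta(2q_\theta/n)^{1/2}\lesssim\theta_*^2(\theta/\theta_*)^{1-(1-s)/\zeta}.$$
The exponent exceeds $1/2$, so the sum over $\theta\le\eta\theta_*$ is $\lesssim\eta^{1/2}\theta_*^2$. For a small constant $\eta$, Markov's inequality shows that some $\theta\le\eta\theta_*$ has $L_n(\theta)\ge\theta_*^2$ with probability at most $1/32$. Thus
$$\liminf_nP(\hat\theta_n>\eta\theta_*)\ge3/32-1/32=1/16.\qquad Q.E.D.$$
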